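# Trading Variables for Constraints in Steiner Tree Formulations on Complete Graphs

Claude

*Autonomous unpublished manuscript*

The bidirected dicut relaxation of the Steiner tree problem can be written with many auxiliary variables and few inequalities, or with few auxiliary variables and many inequalities. We ask how many auxiliary variables a linear relaxation with $M$ inequalities needs in order to be at least as tight. We consider complete graphs with $k$ terminals and $n$ Steiner vertices, where $6\le k\le n$ and $n$ is large. For fixed $\varepsilon>0$ and $32kn^2\le M\le 2^{(1-\varepsilon)n}$, the answer is $\Theta(kn^2/\log(M/kn^2))$. From $M=2^{n+k+1}$ on, it is $(1-o(1))n$ for as long as $\log M=o(kn\log(2n/k))$. It is zero when $\log M\ge 7kn\log(2n/k)$. The lower bounds make no assumption on symmetry or on the coefficients.

## INTRODUCTION

Throughout, $G=(V,E)$ is a complete graph whose vertices are divided into a set $T$ of $k\ge2$ *terminals* and a set $N$ of $n\ge 2$ *Steiner vertices*. We fix a root $r\in T$ and write $T_r=T\setminus\{r\}$. A *Steiner tree* is any tree of $G$ containing $T$; it may have Steiner vertices as leaves. The convex hull of the incidence vectors $x\in\mathbf R^E$ of these trees is denoted by $\mathcal P_x$. Logarithms are to base 2.

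The standard lower bound on the cost of a Steiner tree is the bidirected dicut relaxation of Wong [15], whose integrality gap is now known to be below 2 [1, 13]. Let $Q_x$ be its feasible region in the space of the edge variables. Goemans and Myung [8] compared several descriptions of $Q_x$. The multicommodity flow description has $O(k|E|)$ variables and inequalities. Their vertex weighted descriptions have only $|V|$ auxiliary variables, which they point out as an advantage for cutting plane algorithms, but exponentially many inequalities. Without auxiliary variables, $Q_x$ is more complicated still [7]. This comparison suggests a question. Is there a formulation with few variables *and* few inequalities, and if not, what is the rate of exchange between the two?

To make this precise, consider a polyhedron $R\subseteq\mathbf R^E\times\mathbf R^q$ given by $M$ linear inequalities and any number of linear equations, with arbitrary real coefficients. We call $R$ a *strong formulation* with $q$ *auxiliary variables* if

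$$\mathcal P_x\subseteq \operatorname{proj}_x(R)\subseteq Q_x .$$

The second inclusion says that, for every nonnegative cost function, $R$ gives a bound at least as good as the dicut bound. Let $q^*(M)$ be the least number of auxiliary variables in a strong formulation with at most $M$ inequalities. For fixed $0<\varepsilon<1$, large $n$ and $2\le k\le n$, we prove the following. The constant $c'>0$ and the constants hidden in $\Theta$ depend only on $\varepsilon$.

| Number of inequalities | $q^*(M)$ |
|---|---|
| $M<(k-1)\binom n2$ | no strong formulation exists |
| $32kn^2\le M\le 2^{(1-\varepsilon)n}$ | $\Theta\big(kn^2/\log(M/kn^2)\big)$ |
| $2^{n+k+1}\le M\le(2n/k)^{c'kn}$, with $k\ge6$ | between $(1-\varepsilon)n$ and $n$ |
| $M\ge(2n/k)^{7kn}$ | $0$ |

On these graphs, then, the flow formulation has optimal size up to a constant factor. A formulation of polynomial size can save a factor of order $\log n$ on its variables, and no more. The vertex variables are almost all needed until $\log M$ is within a constant factor of the value at which none is needed. For example, let $k$ be about $\sqrt n$. Then $q^*$ falls from order $n^{3/2}$ to about $n$ between $M=2^{0.99n}$ and $M=2^{1.01n}$, and it stays there until $\log M$ is of order $n^{3/2}\log n$. We do not determine $q^*$ between the ranges in the table, nor for $k>n$ or for sparse graphs.

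The closest earlier lower bounds concern the number of inequalities alone, in the framework of Yannakakis [16]. Feldmann and Rai [5] gave exponential lower bounds for exact descriptions of the Steiner tree polytope, but these do not apply to relaxations. For spanning trees, Martin's formulation [11] has cubic size. Pokutta [14] showed that this is optimal among symmetric formulations, and a near-cubic bound without symmetry appears in [12]. Restricting to the trees on $T$, the latter gives a bound on $M$ that is nearly cubic in $k$. Our bound on $M$ has the exact order $kn^2$ for every $k\le n$. Its proof uses only the zero pattern of the slacks, which for spanning trees cannot give more than $O(|V|^2\log|V|)$ [10]. What makes the difference is that a Steiner tree may omit almost all Steiner vertices.

These results give little information about the number of variables once $M$ is large. The usual argument for that purpose is that a projection along $q$ variables has at most $M^{q+1}$ facets. By Theorem 4 below, this yields at best $q\log M=\Omega(kn\log(2n/k))$, which explains neither the second row of the table nor the third. Trade-offs between auxiliary variables and constraints have also been studied for CNF encodings of Boolean functions [4].

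In Section 1, we recall the vertex weighted description of $Q_x$ and introduce the trees on which all our lower bounds rest. Section 2 contains the upper bounds. Formulations with fewer than $2^n$ inequalities are treated in Section 3. In Section 4, we deal with larger formulations and then assemble the table.

## 1. FORMULATIONS AND THEIR SLACKS

For $S\subseteq V$, we write $E(S)$ for the edges inside $S$ and $\delta(S)$ for the edges with one end in $S$. For a vector $x$ and an index set $F$, we let $x(F)=\sum_{e\in F}x_e$. We abbreviate $S\cup\{t\}$ and $S\setminus\{t\}$ to $S+t$ and $S-t$, and $\max\{a,0\}$ to $a^+$. The unit vector of $t$ is $\mathbf e_t$.

### 1.1. The Vertex Weighted Description

By definition, $x\in Q_x$ if each $x_e$, $e=\{u,v\}$, can be split into nonnegative arc capacities $w_{uv}+w_{vu}$ so that capacity at least 1 enters every set that contains a terminal but not $r$. Goemans and Myung [8, Theorem 2] proved that $Q_x=\operatorname{proj}_x(P_{xy})$, where $P_{xy}$ is the set of $(x,y)\in\mathbf R^E\times\mathbf R^V$ satisfying

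$$x(E)=y(V)-1,\qquad y_r=1, \tag{1}$$

$$x(E(S))\le y(S)-1\qquad S\cap T\neq\emptyset, \tag{2}$$

$$x_e\ge 0\qquad e\in E. \tag{3}$$

If $x$ and $y$ are the incidence vectors of the edges and vertices of a Steiner tree, the slack in (2) is one less than the number of components of the subforest induced by $S$. Fixing $y_t=1$ for all $t\in T$ therefore gives a strong formulation with $n$ auxiliary variables. It has at most $2^{|V|}+|E|$ inequalities, so

$$q^*(2^{n+k+1})\le n. \tag{4}$$

### 1.2. Stars and Double Stars

For $u\in N$, the *star* $[u]$ joins every terminal to $u$. For distinct $u,v\in N$ and $C\subseteq T$, the *double star* $[u,v,C]$ consists of the edge $\{u,v\}$, the edges from $C$ to $v$, and the edges from $T\setminus C$ to $u$. We call $u$ and $v$ its *centers*. Note that $[v,u,C]=[u,v,T\setminus C]$. Let $\mathcal D$ be the set of all stars and double stars.

We evaluate on $\mathcal D$ some inequalities obtained by eliminating $y$ from $P_{xy}$. Inequalities of this kind go back to Goemans [7], and the map $\pi$ below is a form of the simplex embedding of Chakrabarty et al. [2].

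**Proposition 1.** *Let $\pi:N\to\mathbf Z^T$ satisfy $\sum_{t\in T}\pi_t(v)=0$ for all $v\in N$. There is an inequality valid for $Q_x$ whose slack $\phi_\pi$ vanishes on all stars and satisfies*

$$\phi_\pi[u,v,C]=\sum_{t\in C}\big(\pi_t(u)-\pi_t(v)\big)^+ +\sum_{t\notin C}\big(\pi_t(v)-\pi_t(u)\big)^+ . \tag{5}$$

*Proof.* Choose an integer $\ell\ge1$ with $|\pi_t(v)|\le\ell$ for all $t$ and $v$. Add up the constraints (2) for the sets

$$S_{t,j}=\{t\}\cup\{v\in N:\pi_t(v)\ge j\},\qquad t\in T,\quad j=-\ell+1,\dots,(k-1)\ell .$$

Each terminal lies in $k\ell$ of these sets, and each $v\in N$ lies in $\sum_t(\pi_t(v)+\ell)=k\ell$ of them. Hence $y$ occurs in the sum only as $k\ell\,y(V)$, and (1) eliminates it.

In a star, every $S_{t,j}$ induces a connected subgraph. In a double star, let $a$ be the center adjacent to $t$ and let $b$ be the other center. Then $S_{t,j}$ induces two components if $\pi_t(a)<j\le\pi_t(b)$, and one component otherwise. Summing over $j$ and $t$ gives (5). ∎

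### 1.3. Summands

Let $R$ be a strong formulation with $M$ inequalities and auxiliary variables $s_1,\dots,s_q$. For each tree in $\mathcal D$, fix a point of $R$ that projects onto its incidence vector. Every variable then becomes a function on $\mathcal D$. Define two spaces of such functions:

$$\mathcal A=\operatorname{span}\{1,\ x_e\ (e\in E)\},\qquad \mathcal L=\mathcal A+\operatorname{span}\{s_1,\dots,s_q\}.$$

The codimension of $\mathcal A$ in $\mathcal L$ is at most $q$. The slacks of the inequalities of $R$ are nonnegative functions $g_1,\dots,g_M\in\mathcal L$.

The inequality of Proposition 1 is valid for $R$. By Farkas' lemma, as in [16], we have $\phi_\pi=\mu_0+\sum_i\mu_ig_i$ with $\mu\ge0$. Here $\mu_0=0$, because $\phi_\pi$ vanishes on the stars. We fix one such expression for each $\pi$ and call the $g_i$ with $\mu_i>0$ the *summands* of $\phi_\pi$. Wherever $\phi_\pi$ vanishes, so do all its summands. Wherever $\phi_\pi$ is positive, so is some summand.

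## 2. TWO UPPER BOUNDS

We first interpolate between the compact and the vertex weighted descriptions. Let $E_1,\dots,E_p$ be a partition of $E$ into *blocks*, and choose sets $V_j\subseteq V$ with $E_j\subseteq E(V_j)$. For each terminal $t$ and each block $j$, introduce variables $d^{t,j}_v$ for $v\in V_j$. For a tree directed away from $t$, the variable $d^{t,j}_v$ counts the arcs of block $j$ that enter $v$. Let $P_{xyd}$ be defined by (1), (3) and

$$\sum_{j:\,v\in V_j}d^{t,j}_v=(y-\mathbf e_t)_v\qquad t\in T,\ v\in V, \tag{6}$$

$$x(E_j\cap E(S))\le d^{t,j}(S)\qquad t\in T,\ 1\le j\le p,\ S\subseteq V_j. \tag{7}$$

When the blocks are single edges, this is essentially Martin's formulation [11] with vertex variables added.

**Theorem 2.** $\operatorname{proj}_x(P_{xyd})=Q_x$.

*Proof.* We show that $P_{xyd}$ projects onto $P_{xy}$. Let $(x,y,d)\in P_{xyd}$ and $t\in S\cap T$. Adding (7) for the sets $S\cap V_j$ and using (6) gives (2).

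Conversely, let $(x,y)\in P_{xy}$ and $t\in T$, and put $m=y-\mathbf e_t$. Then $m(V)=x(E)$. Moreover, $x(E(S))\le m(S)$ for every $S\subseteq V$. This follows from (2) for $S$ if $S$ meets $T$, and from (2) for $S+r$ otherwise. By Gale's theorem [6], these conditions guarantee that each $x_e$ can be distributed in nonnegative amounts between the ends of $e$ so that every vertex $v$ receives exactly $m_v$. (The same transportation problem is used in [8].) Let $d^{t,j}_v$ be the amount that $v$ receives from $E_j$. Then (6) and (7) hold. ∎

**Corollary 3.** *If $k\le n$ and $32kn^2\le M\le 2^n$, then $q^*(M)\le 84\,kn^2/\log(M/kn^2)$.*

*Proof.* Let $\nu=|V|\le2n$, $\lambda=\log(M/kn^2)\ge5$ and $\beta=\lfloor(\lambda-3)/2\rfloor$. Then $1\le\beta<\nu$ and $\lambda\le7\beta$. Divide $V$ into $\lceil\nu/\beta\rceil$ groups of at most $\beta$ vertices. Take the unions of two groups as the sets $V_j$, and assign each edge to one such set containing it. There are at most $\nu^2/\beta^2$ blocks, each on at most $2\beta$ vertices. So $P_{xyd}$ has at most $|E|+k\nu^24^\beta\le 8kn^24^\beta\le M$ inequalities and at most $\nu+2k\nu^2/\beta\le 12kn^2/\beta$ auxiliary variables. ∎

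At the other extreme, we bound the size of the description in the natural space.

**Theorem 4.** *If $k\le n$, then $Q_x$ has at most $(2n/k)^{7kn}$ facets.*

*Proof.* Let $\nu=|V|$. Use (1) to eliminate two of the $y$ variables, and write (2) as $Ax+By'\ge b$. Then $Q_x$ is described by (3) and the inequalities $\mu Ax\ge\mu b$, where $\mu$ ranges over the extreme rays of $\{\mu\ge0:\mu B=0\}$. Such a ray has at most $\nu$ nonzero entries and is determined, up to scaling, by its support.

The polyhedron $Q_x$ is full-dimensional. Consider a facet not defined by (3), and a ray $\mu$ that defines it. Take $(x,y)\in P_{xy}$ with $x$ in the relative interior of the facet. All coordinates of $x$ are positive, and (2) is tight for every set in the support of $\mu$.

Suppose that two of these sets, $S$ and $S'$, share a terminal. Comparing their two equations with (2) for $S\cap S'$ and $S\cup S'$, we find that $x$ vanishes on the edges between $S\setminus S'$ and $S'\setminus S$. Since $G$ is complete, $S$ and $S'$ are nested.

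The support of $\mu$ can thus be split into $k$ chains, of lengths $j_t$ with $\sum_tj_t\le\nu$. There are $\binom{\nu+k}{k}\le4^\nu$ choices for the lengths. A chain of length $j$ is specified by a map $V\to\{0,\dots,j\}$, and $\prod_t(j_t+1)\le(1+\nu/k)^k$. The number of facets is therefore at most

$$|E|+4^\nu(1+\nu/k)^{k\nu}.$$

The theorem follows from $\nu\le 2n$, $|E|\le4^\nu\le(2n/k)^{2kn}$ and $1+\nu/k\le(2n/k)^2$. ∎

## 3. FORMULATIONS WITH FEWER THAN $2^n$ INEQUALITIES

In this section, we show that the block formulations are optimal up to a constant factor when $k\le n$ and $32kn^2\le M\le2^{(1-\varepsilon)n}$. The idea is that, when $M$ is small, a typical summand involves only a small part of $N$, while the members of $\mathcal A$ are too rigid to be confined in this way.

**Theorem 5.** *Let $K=(k-1)\binom n2$. Every strong formulation with $M$ inequalities and $q$ auxiliary variables satisfies $M\ge K$,*

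$$q\ \ge\ \frac{k-1}{2}\,(n-2-\log M), \tag{8}$$

*and*

$$q\ \ge\ \frac{K}{16\log(M/K)+28}-(k-1)(n-1). \tag{9}$$

*Proof.* An *arc* $uv$ is an ordered pair of distinct Steiner vertices. It *enters* a set $S\subseteq N$ if $u\notin S$ and $v\in S$, and it *leaves* $S$ if $vu$ enters $S$. For $t\in T_r$ and $g\in\mathcal L$, put

$$B_{uv}=[u,v,T_r],\qquad B^t_{uv}=[u,v,T_r-t],\qquad \Delta_tg(uv)=g(B^t_{uv})-g(B_{uv}).$$

If $g=\alpha_0+\sum_e\alpha_ex_e\in\mathcal A$, then

$$\Delta_tg(uv)=\alpha_{\{t,u\}}-\alpha_{\{t,v\}}. \tag{10}$$

For $t\in T_r$ and $S\subseteq N$, let $\phi_{t,S}$ be the function $\phi_\pi$ for the map $\pi$ that equals $\mathbf e_t-\mathbf e_r$ on $S$ and $0$ elsewhere. By (5), it has the following two properties.

(a) If $u$ and $v$ are on the same side of $S$, then $\phi_{t,S}$ vanishes on every double star with centers $u,v$.

(b) If $uv$ enters $S$, then $\phi_{t,S}(B^t_{uv})=1$, while $\phi_{t,S}$ vanishes on $B_{uv}$ and on $B^{t'}_{uv}$ for all $t'\ne t$.

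A *triple* $(t,uv,S)$ consists of $t\in T_r$, a set $S\subseteq N$ and an arc $uv$ entering $S$. There are $K2^{n-1}$ triples. For each of them, fix an index $i=i(t,uv,S)$ such that $g_i$ is a summand of $\phi_{t,S}$ and $g_i(B^t_{uv})>0$.

Let $H_i$ be the set of edges $\{u,v\}\subseteq N$ such that $g_i$ is positive on some double star with centers $u,v$. By (a), $H_i\subseteq\delta(S)$ whenever $g_i$ is a summand of $\phi_{t,S}$. Let $\sigma_i-1$ be the number of edges in a maximal forest of $H_i$, and let $\bar\sigma$ be the average of $\sigma_{i(t,uv,S)}$ over all triples.

**Claim 1.** *$M\ge K$ and $\bar\sigma-2\log\bar\sigma\le\log(M/K)$.*

Let $p_i$ be the fraction of triples with index $i$, and suppose that $p_i>0$. The arc of such a triple can be chosen in at most $2|H_i|$ ways. The arc determines $t$, since by (b) $g_i$ is positive on exactly one of the trees $B^{t'}_{uv}$.

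The graph $(N,H_i)$ has $n-\sigma_i+1$ components. Since $H_i\subseteq\delta(S)$, the set $S$ is determined by the side of one vertex in each component. For the component of $uv$, this side is prescribed. There are thus at most $2^{n-\sigma_i}$ choices for $S$, and

$$p_i\le 4|H_i|\,2^{-\sigma_i}/K .$$

Gluing the components of $H_i$ together at one vertex gives a simple bipartite graph on $\sigma_i$ vertices. Hence $4|H_i|\le4\lfloor\sigma_i^2/4\rfloor\le\min\{\sigma_i^2,2^{\sigma_i}\}$. The second bound gives $p_i\le1/K$, so $M\ge K$. The first bound, the entropy inequality and the concavity of the logarithm give

$$\log M\ge\sum_ip_i\log\frac1{p_i}\ge\log K+\sum_ip_i(\sigma_i-2\log\sigma_i)\ge\log K+\bar\sigma-2\log\bar\sigma. \qquad\Diamond$$

**Claim 2.** *$\bar\sigma\ge n-2q/(k-1)$.*

We use a linear version of the sampling lemma of Karger et al. [9]. Let $Y$ be a subspace of $\mathbf R^W$, for a finite set $W$, and let $S$ be a uniformly random subset of $W$. Call $v\in W$ *active* if some vector of $Y$ that vanishes outside $S$ is nonzero at $v$. Then the expected number of active elements is at most $\dim Y$.

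To see this, scan $W$ in a fixed order. Call $v$ *fresh* if its coordinate, as a linear form on $Y$, is not spanned by the coordinates of the earlier elements outside $S$. At most $\dim Y$ fresh elements lie outside $S$. Whether $v$ is fresh is independent of whether $v\in S$, so the expected number of fresh elements in $S$ is also at most $\dim Y$. Every active element is fresh and lies in $S$.

Now, given $t$ and $S$, call two arcs $uv$ and $u'v'$ entering $S$ *tied* if $g(B^t_{uv})=g(B^t_{u'v'})$ for every summand $g$ of $\phi_{t,S}$. Call two distinct arcs entering $S$ *neighbors* if they have the same head or the same tail. We bound the number of untied pairs of neighbors.

Fix distinct $a,b\in N$ and let $W=N\setminus\{a,b\}$. For $g\in\mathcal L$ and $t\in T_r$, define $\Psi_tg\in\mathbf R^W$ by

$$\Psi_tg(v)=\Delta_tg(av)-\Delta_tg(bv)-\Delta_tg(ab).$$

By (10), the linear map $g\mapsto(\Psi_tg)_{t\in T_r}$ vanishes on $\mathcal A$, so its rank is at most $q$. Let $g$ be a summand of $\phi_{t,S}$, where $a,b\notin S$. None of the arcs $av$, $bv$, $ab$ leaves $S$. By (a) and (b), we have $\Psi_{t'}g=0$ for $t'\neq t$, and

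$$\Psi_tg(v)=g(B^t_{av})-g(B^t_{bv}),$$

which is zero for $v\notin S$. Let $Y_t$ be the span of the vectors $\Psi_tg$ over all such $S$ and $g$. The image of our linear map contains the direct sum of the $Y_t$, so $\sum_t\dim Y_t\le q$. Also, if $av$ and $bv$ enter $S$ and are untied, then $v$ is active for $Y_t$.

Choose $t\in T_r$ and $S\subseteq N$ uniformly at random, and put $\theta=q/(k-1)$. The event $a,b\notin S$ has probability $1/4$. By the sampling lemma, the expected number of untied pairs of the form $\{av,bv\}$ is at most $\theta/4$.

The same bound holds for pairs $\{va,vb\}$. For these, we use the sets $S$ containing $a$ and $b$ and the expression $\Delta_tg(va)-\Delta_tg(vb)+\Delta_tg(ab)$, and we apply the sampling lemma to $W\setminus S$.

Summing over $\{a,b\}$, the expected number of untied pairs of neighbors is at most $\binom n2\theta/2$. The expected number of arcs entering $S$ is $\binom n2/2$. Hence, on average over all triples $(t,uv,S)$, at most $2\theta$ neighbors of $uv$ are not tied to $uv$.

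The arc $uv$ has exactly $n-2$ neighbors, one for each other Steiner vertex, and together with $uv$ they form a spanning tree of $N$. For $i=i(t,uv,S)$, the set $H_i$ contains the edges of $uv$ and of all arcs tied to it. Therefore $\bar\sigma\ge n-2\theta$. ◇

Since $\bar\sigma\le n$ and $K\ge n^2/4$, Claim 1 gives $\bar\sigma\le\log M+2$. With Claim 2, this proves (8).

**Claim 3.** *If $\gamma\ge 3$ is an odd integer with $\gamma\ge4\bar\sigma-8$, then $q\ge K/(2\gamma)-(k-1)(n-1)$.*

Independently and uniformly at random, give each Steiner vertex a color in $\mathbf Z/\gamma\mathbf Z$, toss a coin for each Steiner vertex, and orient each edge of $E(N)$. Let $F$ be the set of resulting arcs whose two ends have the same color. For an arc $uv\in F$ of color $j$, let $S_{uv}$ consist of

- the vertex $v$,
- all vertices of colors $j+1,\dots,j+(\gamma-1)/2$, and
- the vertices of color $j$, other than $u$ and $v$, whose coins show heads.

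Then $uv$ enters $S_{uv}$, and no color class other than $j$ is split by $S_{uv}$.

Condition on $uv$ belonging to $F$ and having color $j$. Any other vertex lies in $S_{uv}$ with probability $1/2$, whether or not it has color $j$. So $S_{uv}$ is uniform among the sets entered by $uv$, and it is independent of the set of vertices of color $j$.

Call the pair $(t,uv)\in T_r\times F$ *good* if, for $i=i(t,uv,S_{uv})$, the edges of $H_i$ cover no vertex of color $j$ other than $u$ and $v$. These edges cover at most $2\sigma_i-4$ vertices besides $u$ and $v$. Given $S_{uv}$, each of these vertices has color $j$ with probability $1/\gamma$. There are $2K$ choices of $t$ and $uv$, and each arc belongs to $F$ with probability $1/(2\gamma)$. The expected number of good pairs is therefore at least

$$\frac K\gamma\Big(1-\frac{2\bar\sigma-4}{\gamma}\Big)\ge\frac K{2\gamma}.$$

Fix an outcome with at least this many good pairs, and consider the linear map

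$$\Phi:\mathcal L\to\mathbf R^{T_r\times F},\qquad \Phi g=\big(\Delta_tg(uv)\big)_{t\in T_r,\ uv\in F}.$$

Let $(t,uv)$ be good, with index $i$. No other arc of $F$ has its edge in $H_i$. For arcs of the same color this holds by goodness, and for arcs of other colors it holds because $H_i\subseteq\delta(S_{uv})$. Together with (b), this shows that $\Phi g_i$ is a positive multiple of the unit vector of $(t,uv)$. Hence $\dim\Phi(\mathcal L)\ge K/(2\gamma)$. On the other hand, (10) gives $\dim\Phi(\mathcal A)\le(k-1)(n-1)$. ◇

For all $z>0$, we have $2\log z\le(z+5)/2$. Claim 1 thus gives $\bar\sigma\le2\log(M/K)+5$. Taking for $\gamma$ the least odd integer that is at least $8\log(M/K)+12$, we obtain (9). ∎

On $\mathcal D$, the function $\phi_{t,S}$ is also the slack of the Steiner partition inequality [3] whose parts are $S+t$, $(N\setminus S)+r$ and the remaining terminals as singletons. Theorem 5 therefore holds for every relaxation of $\mathcal P_x$ that implies these partition inequalities, even if it is weaker than $Q_x$.

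## 4. ALMOST ALL VERTEX VARIABLES ARE NEEDED

Theorem 5 says nothing about $q$ once $M\ge2^n$. For this range we argue differently. We show that the auxiliary variables can be made useless at the price of one Steiner vertex each. The remaining vertices then force a large number of inequalities.

**Theorem 6.** *Let $h$ and $\ell$ be integers with $3\le h\le k/2$ and $\ell\ge1$. Every strong formulation with $M$ inequalities and $q$ auxiliary variables satisfies*

$$q\ \ge\ n-2h\ell-\frac{3\log M}{h\log(2\ell+1)} .$$

*Proof.* We may assume that $n-q\ge2h\ell$. Let $\mathcal L_0$ and $\mathcal A_0$ consist of the members of $\mathcal L$ and $\mathcal A$ that vanish on all stars. Since $\mathcal A_0=\mathcal L_0\cap\mathcal A$, the codimension of $\mathcal A_0$ in $\mathcal L_0$ is at most $q$.

For $t\in T$ and distinct $u,v\in N$, put $D_tg(u,v)=g[u,v,\{t\}]-g[u,v,\emptyset]$. Consider the following linear conditions on $g$:

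$$g[u,v,C]-g[u,v,\emptyset]-\sum_{t\in C}D_tg(u,v)=0\qquad C\subseteq T, \tag{11}$$

$$\sum_{t\in T}D_tg(u,v)=0, \tag{12}$$

$$D_tg(a,u)+D_tg(u,v)+D_tg(v,a)=0\qquad a,u,v\in N\text{ distinct}. \tag{13}$$

We call (11) and (12) the *edge tests* on $\{u,v\}$, and (13) a *triangle test* for $t$.

If $g=\alpha_0+\sum_e\alpha_ex_e\in\mathcal A_0$, then $D_tg(u,v)=\alpha_{\{t,v\}}-\alpha_{\{t,u\}}$, and the sum in (12) is $g[v]-g[u]=0$. So $g$ passes all tests. As linear forms on $\mathcal L_0$, the tests therefore span a space of dimension at most $q$. Choose $q_1$ edge tests that form a basis for the span of all edge tests, and extend them by $q_2$ triangle tests to a basis for the span of all tests. We call these tests *basic*. We have $q_1+q_2\le q$.

Let $T_0$ consist of $h$ terminals having the fewest basic triangle tests, and name them $1,\dots,h$. Since $h\le k/2$, they have at most $q_2/2$ such tests in total. Form a graph on $N$ by taking the edge of each basic edge test, and two sides of the triangle of each basic triangle test for a terminal in $T_0$. This graph has at most $q$ edges, and hence at least $n-q$ components.

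Let $\Pi$ be the set of vectors in $\mathbf Z^T$ that vanish outside $T_0$, have entries in $[-\ell,\ell]$, and sum to zero. Pairing up coordinates shows that $|\Pi|\ge(2\ell+1)^{\lfloor h/2\rfloor}\ge(2\ell+1)^{h/3}$. Reserve $2h\ell$ components, and assign to them, once and for all, the following $2h\ell$ members of $\Pi$: the vector $0$, the vectors

$$j(\mathbf e_t-\mathbf e_1)\qquad 2\le t\le h,\quad 1\le|j|\le\ell, \tag{14}$$

and the vectors

$$(j-1)\mathbf e_2+\mathbf e_3-j\mathbf e_1\qquad -\ell<j\le\ell,\quad j\ne1. \tag{15}$$

Call $\pi:N\to\Pi$ *admissible* if it is constant on each component and takes the assigned values on the reserved components. Fix a vertex $o$ in the reserved component with value $0$. In the next two claims, $\pi$ is admissible and $g$ is a summand of $\phi_\pi$. In particular, $g\in\mathcal L_0$.

**Claim 1.** *The function $g$ passes all tests, and $D_tg(u,v)=0$ whenever $\pi_t(u)=\pi_t(v)$.*

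If $\pi(u)=\pi(v)$, then by (5) $g$ vanishes on all double stars with centers $u,v$. So $g$ passes the basic edge tests, and hence all edge tests.

For any $u\neq v$, let $C_{uv}=\{t:\pi_t(v)>\pi_t(u)\}$. By (5),

$$g[u,v,C_{uv}]=0. \tag{16}$$

If $\pi_t(u)=\pi_t(v)$, then (5) also gives $g[u,v,C_{uv}+t]=0$, and (11) yields $D_tg(u,v)=0$.

In a basic triangle test for $t$, the function $\pi_t$ is constant on the triangle. Indeed, either $t\in T_0$ and the triangle lies in one component, or $t\notin T_0$ and $\pi_t=0$. So $g$ passes the basic triangle tests as well, and hence all tests. ◇

**Claim 2.** *There is a real number $\lambda$ with $D_tg(u,v)=\lambda(\pi_t(v)-\pi_t(u))$ for all $t,u,v$.*

By (11), $D_tg(v,u)=g[u,v,T-t]-g[u,v,T]=-D_tg(u,v)$. Put $p_t(o)=0$ and $p_t(v)=D_tg(o,v)$ for $v\neq o$. Then (13) gives $D_tg(u,v)=p_t(v)-p_t(u)$. By Claim 1, $p_t(v)$ depends only on $\pi_t(v)$, say $p_t(v)=f_t(\pi_t(v))$ with $f_t(0)=0$. By (12),

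$$\sum_{t\in T_0}f_t(\pi_t(v))=0\qquad v\in N.$$

For the vectors (14), this says that $f_t(j)=-f_1(-j)$ for $2\le t\le h$. Denote this common value by $f(j)$. For the vectors (15), it says that $f(j)=f(j-1)+f(1)$, an identity that also holds for $j=1$. So $f_t(j)=jf(1)$ for all $t\in T_0$ and $|j|\le\ell$, and we can take $\lambda=f(1)$. ◇

If $\lambda=0$, then (11) and (16) show that $g$ vanishes on all of $\mathcal D$. Since $\phi_\pi$ does not, some summand $g$ of $\phi_\pi$ has $\lambda\ne0$. This summand determines $\pi$. Indeed, $\lambda\pi_t(v)=D_tg(o,v)$ for all $t$ and all $v\neq o$, and $\lambda$ can be read off at a reserved component with a nonzero value. Distinct admissible maps thus require distinct inequalities, and

$$M\ \ge\ |\Pi|^{\,n-q-2h\ell}\ \ge\ (2\ell+1)^{h(n-q-2h\ell)/3}.$$

Taking logarithms proves the theorem. ∎

**Corollary 7.** *For each $0<\varepsilon<1$ there is $c'>0$ with the following property. If $6\le k\le n$, $n\ge9/\varepsilon$ and $M\le(2n/k)^{c'kn}$, then every strong formulation with $M$ inequalities has at least $(1-\varepsilon)n$ auxiliary variables.*

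*Proof.* Let $\eta=\varepsilon/3$, $h=\max\{3,\lfloor\eta k\rfloor\}$ and $\ell=\lfloor\eta n/h\rfloor$. Then $\eta k/2\le h\le k/2$, $\ell\ge1$ and $2h\ell\le2\eta n$. Also $2\ell+1\ge\eta n/h\ge 2\eta n/k$, so

$$\log(2n/k)\le\log(2\ell+1)+\log(1/\eta)\le\log(2\ell+1)\log(2/\eta).$$

With $c'=\eta^2/(6\log(2/\eta))$, the last term in Theorem 6 is at most $\eta n$. ∎

The facet description of $Q_x$ is itself a strong formulation with $q=0$. Theorem 4 and Corollary 7 therefore measure the complexity of $Q_x$ in its natural space.

**Corollary 8.** *For $6\le k\le n$ and large $n$, the number of facets of $Q_x$ is $2^{\Theta(kn\log(2n/k))}$.*

We can now establish the table of the introduction.

**Theorem 9.** *For each $0<\varepsilon<1$ there are constants $c,c'>0$ such that the following statements hold for every complete graph with $k$ terminals and $n$ Steiner vertices, where $2\le k\le n$ and $n\ge9/\varepsilon$.*

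*(i) No strong formulation has fewer than $(k-1)\binom n2$ inequalities.*

*(ii) If $32kn^2\le M\le2^{(1-\varepsilon)n}$, then*

$$\frac{c\,kn^2}{\log(M/kn^2)}\le q^*(M)\le\frac{84\,kn^2}{\log(M/kn^2)}.$$

*(iii) If $k\ge6$ and $2^{n+k+1}\le M\le(2n/k)^{c'kn}$, then $(1-\varepsilon)n\le q^*(M)\le n$.*

*(iv) If $M\ge(2n/k)^{7kn}$, then $q^*(M)=0$.*

*Proof.* Statement (i) is part of Theorem 5. Statement (iii) combines (4) with Corollary 7, and (iv) follows from Theorem 4. The upper bound in (ii) is Corollary 3.

For the lower bound in (ii), let $q=q^*(M)$ and $\lambda=\log(M/kn^2)\ge5$. By (8), $q\ge\varepsilon(k-1)n/4$. Substituting this in (9) gives

$$\Big(1+\frac4\varepsilon\Big)q\ \ge\ \frac{K}{16\log(M/K)+28}.$$

Since $K\ge kn^2/8$, the denominator is at most $16(\lambda+3)+28\le32\lambda$. Hence we can take $c=\varepsilon/1280$. ∎

## REFERENCES

[1] J. Byrka, F. Grandoni, and V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. *Proc. FOCS* (2024); arXiv:2407.19905.

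[2] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani, New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Programming* **130** (2011) 1–32.

[3] S. Chopra and M. R. Rao, The Steiner tree problem I: Formulations, compositions and extension of facets. *Math. Programming* **64** (1994) 209–229.

[4] G. Emdin, A. S. Kulikov, I. Mihajlin, and N. Slezkin, CNF encodings of parity. *Proc. MFCS* (2022).

[5] A. E. Feldmann and A. Rai, On extended formulations for parameterized Steiner trees. *Proc. IPEC*, LIPIcs **214** (2021) 18:1–18:16.

[6] D. Gale, A theorem on flows in networks. *Pacific J. Math.* **7** (1957) 1073–1082.

[7] M. X. Goemans, The Steiner tree polytope and related polyhedra. *Math. Programming* **63** (1994) 157–182.

[8] M. X. Goemans and Y.-S. Myung, A catalog of Steiner tree formulations. *Networks* **23** (1993) 19–28.

[9] D. R. Karger, P. N. Klein, and R. E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* **42** (1995) 321–328.

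[10] K. Khoshkhah and D. O. Theis, On the combinatorial lower bound for the extension complexity of the spanning tree polytope. arXiv:1702.01424 (2017).

[11] R. K. Martin, Using separation algorithms to generate mixed integer model reformulations. *Operations Res. Lett.* **10** (1991) 119–128.

[12] A near-cubic lower bound on the extension complexity of the spanning tree polytope. Preprint, arXiv:2612.14834 (2026).

[13] P. Paschmanns and V. Traub, The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879 (2026).

[14] S. Pokutta, (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017 (2026).

[15] R. T. Wong, A dual ascent approach for Steiner tree problems on a directed graph. *Math. Programming* **28** (1984) 271–287.

[16] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** (1991) 441–466.
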